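# SPAN-IQ: Approximating Any-order Shapley Interactions with Linear Budget and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with $n$ players has $\binom nk$ Shapley interactions of order $k$, and general-purpose estimators such as SVARM-IQ pay for each of them in time and memory. We show that this cost can be avoided. For any bounded game and any fixed order, the tensor of all interactions can be approximated in spectral norm, to an $\varepsilon$ fraction of its largest possible size, from $O(n/\varepsilon^2)+O_\varepsilon(1)$ non-adaptive evaluations. Our estimator, SPAN-IQ, needs linear memory and quadratic time, and it applies to every cardinal-probabilistic index. Its total squared error also competes with the best low-rank approximation of the true interactions, for all ranks at once. We prove that the budget is optimal, even among adaptive algorithms. In contrast, every estimator that is linear in the observed worths needs $\Omega(n^{k/2})$ evaluations. This includes SVARM-IQ, SHAP-IQ, permutation sampling and kernel regression.

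## 1 INTRODUCTION

Shapley interactions explain a black box model by assigning a score to every set of $k$ features or data points. The number of these scores is a serious obstacle. SVARM-IQ (Kolpaczki et al., 2024) reuses each model evaluation for all $\binom nk$ scores, but keeps $2^k(n-k+1)$ stratum means for each, and its authors single out this memory as a limitation. Even one number per score can be too much: 1000 players have more than $4\cdot10^{10}$ interactions of order four.

The usual remedies are to estimate a few preselected scores or to assume that the game is sparse. Neither captures an effect that is spread over many players, such as an interaction between $k$ image regions with many patches each. Such an effect can dominate the model while every single score has relative size $n^{-k/2}$.

We ask whether the entire table of interactions of an arbitrary bounded game can be approximated with budget and memory linear in $n$. The answer is yes in the spectral norm, which controls every score and every sum of scores between groups of players.

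**Contribution.**

1. *SPAN-IQ* (Section 3): an estimator that learns a low-dimensional embedding of the players from correlated coalitions and estimates the interactions in that embedding.
2. *Guarantees* (Theorems 4.1 and 4.3): spectral approximation of every bounded game with linear budget and memory, and bounds on the total squared error in which the rank of the interactions replaces their number.
3. *Lower bounds* (Theorems 4.4 and 4.5): the budget $n/\varepsilon^2$ is optimal, and for $k\ge3$ no linear estimator attains it, however it samples or stratifies.

**Related work.** Permutation sampling (Sundararajan et al., 2020; Tsai et al., 2023), SHAP-IQ (Fumagalli et al., 2023), SVARM-IQ and KernelSHAP-IQ (Fumagalli et al., 2024) maintain all scores explicitly. Thies et al. (2026b) obtain linear memory for a constant number of preselected scores. Other methods rely on sparsity (Kang et al., 2025; Erginbas et al., 2026) or on the fit of a tree or tensor-network surrogate (Thies et al., 2026a; Heidari and Rabusseau, 2026). The residual correction of Thies et al. (2026a) again costs $n^k$ per sample. For the Shapley value, Li et al. (2026) obtain Euclidean error $\varepsilon$ with $O(n/\varepsilon^2)$ evaluations and linear memory. The spectral norm reduces to the Euclidean norm at $k=1$, so our result carries their guarantee to every order.

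Several of our tools come from elsewhere. Reducing dimension through the second moment of gradients is the active subspace method (Constantine et al., 2014). Closest to our first stage, De et al. (2021) and Diakonikolas et al. (2024) use gradients of a smoothed function on Gaussian space for testing and agnostic learning. Projecting all modes of a tensor follows De Lathauwer et al. (2000). Fernandez de la Vega et al. (2005) compute low-rank spectral approximations of tensors whose entries can be read, which an evaluation of a game does not allow. Lemma A.5 is a noisy form of length-squared sampling (Frieze et al., 2004; Deshpande et al., 2006). The threshold $n^{k/2}$ is familiar from tensor completion (Barak and Moitra, 2016), where structured sampling avoids it for incoherent low-rank tensors (Krishnamurthy and Singh, 2013). We assume neither incoherence nor low rank.

## 2 SHAPLEY-BASED INTERACTION TENSORS

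Let $\mathcal N=\{1,\dots,n\}$ and $\nu:2^{\mathcal N}\to\mathbb R$. We identify coalitions with vectors in $\{0,1\}^n$. We write $X\sim\mathrm{Ber}(z)$ if each player $i$ joins $X$ independently with probability $z_i$. The multilinear extension of $\nu$ is $F(z)=\mathbb E_{X\sim \mathrm{Ber}(z)}\nu(X)$ (Owen, 1972).

**Definition 2.1 (Cardinal-probabilistic index; Fujimoto et al., 2006).** A probability measure $\mu$ on $[0,1]$ defines the scores
$$I_K=\int \partial_KF(p\mathbf 1)\,d\mu(p),\qquad |K|=k .$$

Equivalently, the discrete derivative at a coalition of size $\ell$ has weight $\int p^\ell(1-p)^{n-k-\ell}d\mu(p)$. This covers the Shapley and Banzhaf interaction indices (SII and BII; Grabisch and Roubens, 1999). It also covers the top orders of the Shapley–Taylor index (STI; Sundararajan et al., 2020) and the Faithful Shapley index (FSI; Tsai et al., 2023).

**Definition 2.2 (Interaction tensor).** The interaction tensor is $I=\int\nabla^kF(p\mathbf 1)\,d\mu(p)$. It is symmetric, holds $I_K$ at every ordering of $K$, and vanishes at repeated indices.

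**Norms.** For a tensor $T$ of order $j$, put $\|T\|^2=\frac1{j!}\sum T_{i_1\dots i_j}^2$. Then $\|I\|^2=\sum_KI_K^2$. For symmetric $\hat I$, the quantity $\|\hat I-I\|^2$ bounds the total squared error of the scores.

For a subspace $V\subseteq\mathbb R^n$, let $P_VT$ be $T$ with every mode projected orthogonally onto $V$. The minimum of $\|I-P_VI\|$ over $\dim V\le r$ is the error of the best symmetric approximation of multilinear rank $r$. We define
$$\|T\|_{\rm sp}=\max_{\dim V\le k}\|P_VT\| ,$$
which agrees with the usual spectral norm up to factors depending only on $k$. For symmetric $T$ and orthonormal $u_1,\dots,u_k$,
$$|T(u_1,\dots,u_k)|\le\|T\|_{\rm sp},\tag{1}$$
because this number occurs $k!$ times among the coordinates of $P_VT$ for $V=\mathrm{span}(u_1,\dots,u_k)$. Hence, for all disjoint groups of players $A_1,\dots,A_k$,
$$\Big|\sum_{i_1\in A_1,\dots,i_k\in A_k}(\hat I-I)_{i_1\dots i_k}\Big|\le\sqrt{|A_1|\cdots|A_k|}\;\|\hat I-I\|_{\rm sp}.$$
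A guarantee on single scores gives this only without the square root.

**Scale.** Let $\tau=1/(10kn)$, let $\bar p$ be $p$ clipped to $[\tau,1-\tau]$, and put
$$\sigma_p=\sqrt{\bar p(1-\bar p)},\qquad \Lambda=\int\sigma_p^{-k}\,d\mu(p).$$
This is the largest possible size of the interactions. By Lemmas A.1 and A.6,
$$(7k)^{-k}\Lambda\le\max_{|\nu|\le1}\|I\|_{\rm sp}\le\max_{|\nu|\le1}\|I\|\le\sqrt e\,\Lambda .$$

| Index | $\mu$ | $\Lambda$ for fixed $k$ |
|---|---|---|
| BII | point mass at $1/2$ | $2^k$ |
| FSI | $\mathrm{Beta}(k,k)$ | $\Theta(1)$ |
| SII | uniform | $\Theta(\log n)$ if $k=2$, and $\Theta(n^{k/2-1})$ if $k\ge3$ |
| STI | $\mathrm{Beta}(1,k)$ | as for the SII |

## 3 SPAN-IQ: A SUBSPACE APPROACH

### 3.1 Approximation Problem

An algorithm evaluates $\nu$ on at most $B$ coalitions and returns a description of a symmetric tensor $\hat I$. It is *non-adaptive* if its coalitions do not depend on the observed worths. It is *linear* if
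$$\hat I=M_0+\sum_{b=1}^B\nu(S_b)M_b$$
for random coalitions $S_b$ and symmetric tensors $M_b$ whose joint law does not depend on $\nu$. Permutation sampling, SHAP-IQ, SVARM-IQ and KernelSHAP-IQ are all linear.

### 3.2 Subspace Representation

For $w\in\mathbb R^n$, let $I[w]$ be the tensor of order $k-1$ obtained by contracting one mode of $I$ with $w$. For a subspace $U$, let $\eta(U)$ be the maximum of $\|I[w]\|$ over $w\perp U$ with $\|w\|\le1$. A subspace with small $\eta(U)$ competes with all other subspaces at once.

**Proposition 3.1.** For all subspaces $U,V$ with $\dim V=r$,
$$\|P_V(I-P_UI)\|^2\le r\,\eta(U)^2,\qquad \|I-P_UI\|^2\le\|I-P_VI\|^2+r\,\eta(U)^2 .$$

We will see that every game with $|\nu|\le1$ has a subspace $U$ of dimension $O(k/\varepsilon^2)$ with $\eta(U)\le\varepsilon\Lambda$. The tensor $P_UI$ is described by a basis of $U$ and a core tensor whose size does not depend on $n$.

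### 3.3 SPAN-IQ

The algorithm draws $p$ from a distribution $\pi$ and uses the weight $\omega(p)=\sigma_p^{-k}\frac{d\mu}{d\pi}(p)$. By default $d\pi=\Lambda^{-1}\sigma_p^{-k}d\mu$, so that $\omega\equiv\Lambda$.

**Algorithm 1: SPAN-IQ**

1. Set $\delta=\varepsilon^2/2200$, $N=\lceil k^2/\delta^2\rceil$, $d=\min\{n,\lceil k/\delta\rceil\}$, and
$$m=\Big\lceil\frac{k(n+N^2)}{N\delta}\Big\rceil+336k^2N,\qquad m'=\Big\lceil\frac{11}{\varepsilon^2}\binom{d+k-1}{k}\Big\rceil .$$
2. For $a=1,\dots,N$:
   - Draw $p\sim\pi$ and an anchor $X\sim\mathrm{Ber}(\bar p\mathbf 1)$. Put $z=(1-\frac1k)X+\frac{\bar p}k\mathbf 1$.
   - Draw $m$ coalitions $Y\sim\mathrm{Ber}(z)$. Let $\hat G_a$ be the average of the vectors $\nu(Y)Z$, where $Z_i=\sigma_p(Y_i-z_i)/(z_i(1-z_i))$.
3. Let $\mathbf U\in\mathbb R^{n\times d}$ hold the top $d$ left singular vectors of $\hat G=(\hat G_1,\dots,\hat G_N)$, and let $U$ be their span.
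4. Repeat $m'$ times: draw $p\sim\pi$ and $X\sim\mathrm{Ber}(\bar p\mathbf 1)$, and compute
$$\omega(p)\,\sigma_p^k\,\nu(X)\,\nabla_t^kL(p\mathbf 1+\mathbf Ut)\big|_{t=0},\qquad L(y)=\prod_{i=1}^n\Big(1+\frac{(y_i-\bar p)(X_i-\bar p)}{\sigma_p^2}\Big).$$
Let the core $\hat T$ be the average of these tensors.
5. Output $\mathbf U$ and $\hat T$, which represent $\hat I=\mathbf U^{\otimes k}\hat T$.

**Correlated Coalitions.** The coalitions in Step 2 arise from their anchor by redrawing each membership with probability $1/k$. Each $\hat G_a$ thus estimates first-order effects near one anchor. Interactions of all orders appear in how these vectors vary between anchors, so no set of $k$ players is ever enumerated.

**Core Update.** Step 4 multiplies $n$ affine functions of $d$ variables and discards terms of degree above $k$. This takes $O(nd\binom{d+k}k)$ operations. Afterwards, any score $\hat I_K$ is obtained by contracting $\hat T$ with the rows of $\mathbf U$ indexed by $K$.

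**Multiple Orders and Indices.** As with SVARM-IQ, one sample serves several targets. For an order $j\le k$ and a measure $\mu'\ll\pi$, Step 4 takes $j$-th derivatives, with $\sigma_p^j$ in place of $\sigma_p^k$ and with $\omega=\sigma_p^{-j}\,d\mu'/d\pi$. Theorem 4.1 then holds with $\Lambda^2=\int\omega^2d\pi$.

## 4 THEORETICAL RESULTS

**Notation and assumptions.** Let $k\ge2$, $n\ge4k$ and $0<\varepsilon\le1$. Except in Corollary 4.2, the only assumption on the game is $|\nu|\le1$. We write $C$ for absolute constants and $c_k,C_k$ for positive constants depending only on $k$. Time counts arithmetic operations and random draws, with the usual cubic cost for an eigendecomposition. All proofs are in Appendix A.

**Linear Budget and Memory.** Our main result covers every cardinal-probabilistic index.

**Theorem 4.1.** Algorithm 1 is non-adaptive and uses
$$B\le Ckn/\varepsilon^2+(C/\varepsilon)^{2k+6}$$
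evaluations. There is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E^2\le\varepsilon^2\Lambda^2$ such that, simultaneously for all subspaces $V$ of every dimension $r\ge1$,
$$\|P_V(\hat I-I)\|^2\le r\,\mathcal E^2,\qquad \|\hat I-I\|^2\le\|I-P_VI\|^2+r\,\mathcal E^2 .$$
In particular, $\mathbb E\|\hat I-I\|_{\rm sp}^2\le k\varepsilon^2\Lambda^2$.

The output consists of at most $Ckn/\varepsilon^2+(C/\varepsilon)^{2k}$ numbers. The working memory is at most $Ck^2n/\varepsilon^4+(C/\varepsilon)^{Ck}$ numbers, and the time is at most $CBn+n(C/\varepsilon)^{Ck}$.

The order never enters the exponent of $n$. The second inequality concerns the total squared error, the usual measure in this literature. For example, suppose the players form $r$ unknown classes of interchangeable players, each with at least $a$ members, and let $V$ be spanned by the class indicators. On each block of classes, $I$ is constant apart from a fraction at most $k^2/a$ of zero entries. Hence $\|I-P_VI\|^2\le k^2\|I\|^2/a$.

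**Games with Small Fluctuations.** For the SII, $\Lambda$ grows with $n$ because a game may vary arbitrarily on very small and very large coalitions. The range can be replaced by a moment, which plays the role of the stratum variances of Kolpaczki et al. (2024).

**Corollary 4.2.** Let $\mu\ll\pi$ and $q>2$. Suppose that a centering $c(p)$ and a number $\Lambda_q>0$ are known with
$$\mathbb E\big|\omega(p)(\nu(X)-c(p))\big|^q\le\Lambda_q^q\qquad\text{for }p\sim\pi,\ X\sim\mathrm{Ber}(\bar p\mathbf 1).$$
Then $Ckn\,\varepsilon^{-2q/(q-2)}+O_{k,q,\varepsilon}(1)$ evaluations give an estimate with
$$\|P_V(\hat I-I)\|\le\sqrt r\,\mathcal E,\qquad \|\hat I-I\|\le\|I-P_VI\|+\sqrt r\,\mathcal E$$
for all $V$ of dimension $r\ge1$, where $\mathbb E\mathcal E^2\le25\varepsilon^2\Lambda_q^2$.

**Arbitrary Budgets.** For very small $\varepsilon$, the second term of the budget in Theorem 4.1 dominates. For the FSI and the BII, a different first stage removes this restriction.

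**Theorem 4.3.** Suppose $\Gamma_0=\int(p(1-p))^{1/2-k}d\mu(p)<\infty$, as holds for the FSI and the BII. For every $r\ge1$ and $B\ge20$, a non-adaptive algorithm with budget $B$ achieves, with probability at least $0.9$,
$$\|\hat I-I\|^2\le Ck\min_{\dim V\le r}\|I-P_VI\|^2+C_k\Gamma_0^2\,\frac{(rn+r^k)\log^{2k+2}B}{B}.$$
With $r'=r\log B$, it needs memory $C_k(nr'+r'^k)$ and time $C_kBn\,r'^{k+1}$.

Estimating each score with variance of order $1/B$ gives a total squared error of order $n^k/B$. Theorem 4.3 replaces $n^k$ by $rn+r^k$, the number of parameters at rank $r$.

**Lower Bounds.** The budget of Theorem 4.1 cannot be improved.

**Theorem 4.4.** Let $\mu$ be arbitrary and $C_kn^{-(k-1)/2}\le\varepsilon\le c_k$. Suppose a randomized adaptive algorithm achieves $\mathbb E\|\hat I-I\|_{\rm sp}\le\varepsilon\Lambda$ on all games with $|\nu|\le1$. Then $B\ge c_kn/\varepsilon^2$.

For $C_kn^{-1/(2k+4)}\le\varepsilon\le c_k$, the optimal budget is therefore $\Theta_k(n/\varepsilon^2)$ for every cardinal-probabilistic index. For $k\ge3$, a nonlinear step such as Step 3 is necessary to reach it.

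**Theorem 4.5.** Let $\mu$ be arbitrary. Every linear estimator with $B\le c_kn^{k/2}$ has $\mathbb E\|\hat I-I\|_{\rm sp}\ge c_k\Lambda$ on some game with $|\nu|\le1$.

Below this budget, the worst-case error of any linear estimator has the same order as that of returning zero.

## 5 CONCLUSION

The interactions of every bounded game are close in spectral norm to a tensor built from a few directions in the space of players. SPAN-IQ finds these directions with an optimal budget and linear memory at every fixed order. For $k\ge3$, no choice of sampling distribution or stratification lets a linear estimator do the same.

**Limitations and Future Work.** The constants are large, and we report no experiments. The core is independent of $n$ but exponential in $k$. The bound on the total squared error is small only if the interaction tensor, including its zeros at repeated indices, is close to low rank. For the SII and STI, the worst-case scale $\Lambda$ grows with $n$, which Theorem 4.4 shows to be unavoidable. Whether Theorem 4.3 extends to these two indices with $\Lambda$ in place of $\Gamma_0$ remains open.

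## A PROOFS

**Organization of the Appendix.** Section A.1 contains two deterministic lemmas. Section A.2 analyzes Algorithm 1, Section A.3 proves Theorem 4.3, and Section A.4 proves the lower bounds. Throughout, $Q_U$ is the orthogonal projection of $\mathbb R^n$ onto $U^\perp$.

### A.1 Derivatives and Projections

**Lemma A.1.** Let $H$ be multilinear, $p\in[0,1]$, $\rho\in[\frac12,1]$ and $j\le k$. Let $X\sim\mathrm{Ber}(\bar p\mathbf 1)$ and $z=\rho X+(1-\rho)\bar p\mathbf 1$. Then
$$\|\nabla^jH(p\mathbf 1)\|^2\le e\,(\rho\sigma_p)^{-2j}\,\mathbb EH(z)^2 .$$

*Proof.* Write $H(y)=\sum_Rc_R\prod_{i\in R}\frac{y_i-\bar p}{\rho\sigma_p}$. At $y=z$ these products are orthonormal, so $\mathbb EH(z)^2=\sum_Rc_R^2$. With $\gamma=(p-\bar p)/(\rho\sigma_p)$ and $|J|=j$,
$$(\rho\sigma_p)^j\partial_JH(p\mathbf 1)=\sum_{l\ge0}\gamma^l\sum_{R\supseteq J,\ |R|=j+l}c_R .$$
The inclusion matrix between $j$-sets and $(j+l)$-sets has row sums $\binom{n-j}l$ and column sums $\binom{j+l}l$. Its squared operator norm is at most their product, which is at most $(n(j+1))^l/l!$. The triangle and Cauchy–Schwarz inequalities over $l$ give
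$$(\rho\sigma_p)^{2j}\sum_{|J|=j}(\partial_JH(p\mathbf 1))^2\le e^{\gamma^2n(j+1)}\sum_Rc_R^2 .$$
If $p=\bar p$, then $\gamma=0$. Otherwise $\gamma^2\le4\tau/(1-\tau)\le5\tau$. In both cases the exponent is at most one. ∎

**Lemma A.2.** Let $T$ be symmetric of order $k$, and let $(w_i)$ be an orthonormal basis of $U^\perp$. Then
$$\|T-P_UT\|^2\le\sum_i\|T[w_i]\|^2\le k\|T-P_UT\|^2 .$$

*Proof.* Let $Q_j$ apply $Q_U$ to mode $j$. These projections commute, and $P_U=\prod_j(\mathrm{Id}-Q_j)$. Hence $Q_1\preceq\mathrm{Id}-P_U\preceq\sum_jQ_j$. By symmetry all $\|Q_jT\|$ are equal, and our normalization gives $\sum_i\|T[w_i]\|^2=k\|Q_1T\|^2$. ∎

**Proof of Proposition 3.1.** Put $W=U+V$ and $T=P_WI$. Then $T[w]=0$ for $w\perp W$, and $T[w]=P_W(I[w])$ for $w\in W$. The space $W\cap U^\perp$ has dimension at most $r$, so Lemma A.2 gives
$$\|P_WI-P_UI\|^2\le r\,\eta(U)^2 .$$
The first claim follows from $P_V(I-P_UI)=P_V(P_WI-P_UI)$. The second follows from
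$$\|I-P_UI\|^2=\|I-P_WI\|^2+\|P_WI-P_UI\|^2$$
and $\|I-P_WI\|\le\|I-P_VI\|$. ∎

### A.2 Analysis of SPAN-IQ

We work in a slightly more general setting. The game may depend on $p$, with $|\nu_p|\le1$ and multilinear extension $F_p$. The distribution $\pi$ and the weight $\omega$ are arbitrary, and
$$I=\int\omega(p)\,\sigma_p^k\,\nabla^kF_p(p\mathbf 1)\,d\pi(p),\qquad\Lambda^2=\int\omega^2d\pi .$$
The default choices recover the definitions of Section 2. The proofs apply unchanged to a target of order $j\le k$, which justifies the last paragraph of Section 3.3.

**Lemma A.3.** The subspace of Step 3 satisfies $\mathbb E\,\eta(U)^2\le\varepsilon^2\Lambda^2/4$.

*Proof.* If $d=n$, then $\eta(U)=0$. Assume $d<n$.

*One anchor.* Condition on $(p,X)$. Concavity gives $z_i(1-z_i)\ge\sigma_p^2/k$. The $Z_i$ are therefore independent and centered, with $\mathbb EZ_i^2\le k$ and $|Z_i|\le k/\sigma_p$. The mean of $\nu_p(Y)Z$ is
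$$g=\sigma_p\nabla F_p(z).$$
For every unit vector $w$ we have $\mathbb E\langle w,\nu_p(Y)Z\rangle^2\le k$. Thus $\|g\|^2\le k$, and $\zeta=\nu_p(Y)Z-g$ has covariance at most $k\,\mathrm{Id}$.

Since $\sigma_p^2\ge1/(20kn)$, we also have $\mathbb EZ_i^4\le20k^4n$. It follows that $\mathbb E\|Z\|^4\le21k^4n^2$ and $\mathbb E\|\zeta\|^4\le336k^4n^2$.

*Gradients control interactions.* Let $\Phi=\mathbb E\,gg^\top$, where the expectation is over $(p,X)$. Apply Lemma A.1 to $H=\langle w,\nabla F_p\rangle$ with $j=k-1$ and $\rho=1-1/k$. As $\rho^{-(k-1)}\le e$,
$$\sigma_p^{2k}\,\|\nabla^kF_p(p\mathbf 1)[w]\|^2\le e^3\,\mathbb E[\langle w,g\rangle^2\mid p].$$
Integrating over $p$ with the triangle and Cauchy–Schwarz inequalities yields
$$\|I[w]\|^2\le e^3\Lambda^2\,w^\top\Phi w .\tag{2}$$

*Noise.* Write $\hat G=G+\Xi$, where $G$ has columns $g_a$ and $\Xi$ has columns $\xi_a$. Condition on all pairs $(p,X)$. The $\xi_a$ are independent, and each is an average of $m$ independent copies of its vector $\zeta$. Expanding the squares gives, for $a\ne b$,
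$$\mathbb E\|\xi_a\|^2\le\frac{kn}m,\qquad \mathrm{Var}\|\xi_a\|^2\le\frac{336k^4n^2}{m^3}+\frac{2k^2n}{m^2},\qquad \mathbb E\langle\xi_a,\xi_b\rangle^2\le\frac{k^2n}{m^2}.$$
The mean of $\Xi^\top\Xi$ is diagonal, with operator norm at most $kn/m$. Because $m\ge336k^2N$, its deviation from this mean has expected squared Frobenius norm at most $(kn/m)^2+2N^2k^2n/m^2$. Therefore
$$\mathbb E\|\Xi\|_{\rm op}^2\le\frac km\big(2n+N\sqrt{2n}\big)\le\frac{3k(n+N^2)}m\le3N\delta .$$

*The subspace.* Let $w\perp U$ be a unit vector, and let $s_{d+1}$ denote the $(d+1)$-st singular value. Weyl's inequality and $\|G\|_F^2\le Nk$ give
$$\|G^\top w\|\le s_{d+1}(\hat G)+\|\Xi\|_{\rm op}\le\sqrt{Nk/d}+2\|\Xi\|_{\rm op}.$$
Hence, for all such $w$,
$$w^\top\Phi w\le\Big\|\Phi-\frac{GG^\top}N\Big\|_F+\frac{2k}d+\frac{8\|\Xi\|_{\rm op}^2}N .$$
The matrices $g_ag_a^\top$ are independent, with mean $\Phi$ and Frobenius norm at most $k$. So the first term has expectation at most $k/\sqrt N\le\delta$, and the whole right side has expectation at most $27\delta$. By (2), $\mathbb E\,\eta(U)^2\le27e^3\delta\Lambda^2\le\varepsilon^2\Lambda^2/4$. ∎

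**Lemma A.4.** For a fixed subspace $U$ of dimension $d$, Step 4 satisfies
$$\mathbb E\|\hat I-P_UI\|^2\le\frac{e\Lambda^2}{m'}\binom{d+k-1}k .$$

*Proof.* The polynomial $L(y)$ is the likelihood ratio of $\mathrm{Ber}(y)$ to $\mathrm{Ber}(\bar p\mathbf 1)$ at $X$. Put $\Omega=\sigma_p^k\nabla^kL(p\mathbf 1)$. For any game $h$ with multilinear extension $H$,
$$\mathbb E[h(X)\Omega\mid p]=\sigma_p^k\nabla^kH(p\mathbf 1).\tag{3}$$
Thus $\hat I$ is an average of $m'$ independent copies of $\omega(p)\nu_p(X)P_U\Omega$, each with mean $P_UI$.

Let $T$ be a symmetric tensor with $\|T\|=1$, and take $h(X)=\langle T,\Omega\rangle$ in (3). Lemma A.1 with $\rho=1$ gives $\mathbb E[h^2\mid p]\le(e\,\mathbb E[h^2\mid p])^{1/2}$, so $\mathbb E[h^2\mid p]\le e$. Each coordinate of a copy therefore has second moment at most $e\Lambda^2$. The symmetric tensors over $U$ form a space of dimension $\binom{d+k-1}k$, and summing over an orthonormal basis finishes the proof. ∎

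**Proof of Theorem 4.1.** Put $\mathcal E=\eta(U)+\|\hat I-P_UI\|$. Step 4 uses fresh samples and $4e<11$, so Lemmas A.3 and A.4 give $\mathbb E\mathcal E^2\le\varepsilon^2\Lambda^2$.

The first inequality follows from Proposition 3.1 and the triangle inequality. The second follows from Proposition 3.1 and
$$\|\hat I-I\|^2=\|\hat I-P_UI\|^2+\|I-P_UI\|^2 .$$

For the resources, note that $Nm\le Ckn/\varepsilon^2+Ck^6/\varepsilon^{10}$ and $\binom{d+k}k\le(e(1+d/k))^k\le(C/\varepsilon)^{2k}$. Step 2 stores $nN$ numbers and spends $O(n)$ operations per evaluation. Step 3 costs $O(nN^2+N^3)$. Step 4 costs $O(m'nd\binom{d+k}k)$. ∎

**Proof of Corollary 4.2.** Let $h_p=\omega(p)(\nu-c(p))$ and $t=\varepsilon^{-2/(q-2)}$. Let $h_p'$ be $h_p$ clipped to $[-t\Lambda_q,t\Lambda_q]$. Then
$$\mathbb E(h_p(X)-h'_p(X))^2\le t^{2-q}\Lambda_q^2=\varepsilon^2\Lambda_q^2 .$$
Run Algorithm 1 on the games $\nu_p=h'_p/(t\Lambda_q)$, with constant weight $t\Lambda_q$ and accuracy $\varepsilon/t$. Theorem 4.1 holds for the resulting target $I'$, with a variable $\mathcal E'$ satisfying $\mathbb E\mathcal E'^2\le\varepsilon^2\Lambda_q^2$.

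The centering does not affect derivatives, so Lemma A.1 with $\rho=1$ gives $\|I-I'\|\le\sqrt e\,\varepsilon\Lambda_q$. The triangle inequality now proves both claims with $\mathcal E=\mathcal E'+4\varepsilon\Lambda_q$. ∎

### A.3 Arbitrary Budgets

**Lemma A.5.** Let $x$ be a random seed and $y=y(x)\in\mathbb R^n$. Suppose that, for every $x$, one evaluation gives an unbiased measurement of $y(x)$ with second moment at most $n\Gamma^2$. Put $R(U)=\mathbb E\|Q_Uy\|^2$ and $R_r=\min_{\dim V\le r}R(V)$. For $B\ge20$, at most $B/2$ non-adaptive measurements yield a subspace $U$ of dimension at most $Cr\log B$ such that, with probability at least $14/15$,
$$R(U)\le C\big(R_r+rn\Gamma^2B^{-1}\log^2B\big).$$

*Proof.* Start with $U=\{0\}$ and enlarge it in phases $h=0,\dots,h_*$.

*One phase.* Let $\theta=\theta_h=2^{-h}n\Gamma^2$, and let $Q=Q_U$ for the subspace at the start of the phase. For each level $\ell=0,\dots,h$, draw $2^\ell$ seeds. A *reading* of a seed is the mean of $2^{h-\ell}$ measurements, so its mean squared error is at most $2^\ell\theta$.

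For each seed take $8h+9$ test readings and one further reading $\hat y$. Accept the seed if $\ell=0$, or if the median of the norms of its test readings, after applying $Q$, is at least $3\sqrt{2^\ell\theta}$. Let $U'$ be spanned by $U$ and the vectors $\hat y$ of the accepted seeds.

The phase costs $(h+1)(8h+10)2^h$ evaluations. We take $h_*$ maximal subject to a total cost of at most $B/2$, so that $2^{h_*}\ge B/(C\log^2B)$.

*Growth of the dimension.* By the Markov and Hoeffding inequalities, the median differs from $\|Qy\|$ by less than $2\sqrt{2^\ell\theta}$, except with probability at most $2^{-h-1}$. At a level $\ell\ge1$, a seed with $\|Qy\|^2\le2^\ell\theta$ is therefore accepted with probability at most $2^{-h-1}$. Hence
$$\mathbb E[\dim U'-\dim U\mid U]\le2+\sum_\ell2^\ell\,\mathbb P(\|Qy\|^2>2^\ell\theta)\le2+2R(U)/\theta .\tag{4}$$

*Decrease of the residual.* Let $\ell(x)$ be the largest $\ell\ge1$ with $\|Qy\|^2\ge25\cdot2^\ell\theta$, or $0$ if there is none. Since $\|y\|^2\le n\Gamma^2$, we have $\ell(x)\le h$. Also $\|Qy\|^2\le50\cdot2^{\ell(x)}\theta$. At level $\ell(x)$, the seed $x$ is accepted with some probability $\beta(x)\ge1/2$.

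Let $(\lambda_i,w_i)$ be the eigenpairs of $\mathbb E[Qyy^\top Q]$ with $\lambda_i>0$, in decreasing order. For $i\le r$ define, for the analysis only,
$$\hat w_i=\frac1{\lambda_i}\sum_{\ell=0}^h\ \sum_{\substack{x\text{ accepted at level }\ell\\ \ell(x)=\ell}}\frac{\langle w_i,y(x)\rangle}{2^\ell\beta(x)}\,Q\hat y\ \in U' .$$
The reading $\hat y$ is independent of the test given $x$, so $\mathbb E\hat w_i=w_i$. The seeds contribute independently, and $\mathbb E[\|Q\hat y\|^2\mid x]\le51\cdot2^\ell\theta$ when $\ell=\ell(x)$. This gives
$$\mathbb E\|\hat w_i-w_i\|^2\le102\,\theta/\lambda_i .$$
For a fresh $y$, approximate $Qy$ by $\sum_{i\le r}\langle w_i,y\rangle\hat w_i\in U'$. The variables $\langle w_i,y\rangle$ are orthogonal in $L^2$, so
$$R(U')\le\sum_{i>r}\lambda_i+\sum_{i\le r}\lambda_i\|\hat w_i-w_i\|^2 .$$
For every $V$, the vector $Qy$ lies within distance $\|Q_Vy\|$ of the subspace $QV$. Thus $\sum_{i>r}\lambda_i\le R_r$, and
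$$\mathbb E[R(U')\mid U]\le R_r+102\,r\theta .\tag{5}$$

*All phases.* Let $h_0\le h_*$ be the last phase with $r\theta_{h_0}\ge R_r$. It exists because $R_r\le\theta_0$, and it satisfies $r\theta_{h_0}\le\max\{2R_r,\,r\theta_{h_*}\}$.

By (4) and (5), each phase up to $h_0$ adds at most $412r$ dimensions in expectation. After phase $h_0$, the expected residual is at most $103\,r\theta_{h_0}$. By Markov's inequality, with probability at least $14/15$, the dimension is then at most $30\cdot412\,r(h_*+1)$ and the residual is at most $30\cdot103\,r\theta_{h_0}$.

The algorithm stops adding vectors once this dimension is reached. On the event above, the cap has no effect up to phase $h_0$, and later additions only decrease the residual. ∎

**Proof of Theorem 4.3.** Let $x$ be uniform on $\{-1,1\}^n$. Write $x_J=\prod_{i\in J}x_i$ and $s=p(1-p)$. The assumption on $\Gamma_0$ implies $0<p<1$ for $\mu$-almost all $p$. Define vectors
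$$y_{p,j}(x)_i=\sum_{|J|=j,\ J\not\ni i}x_J\,\partial_{J\cup\{i\}}F(p\mathbf 1),\qquad y^\circ=\int y_{p,k-1}\,d\mu(p).$$
Then $\mathbb E\langle w,y^\circ\rangle^2=\|I[w]\|^2$, and Lemma A.2 gives, for every $V$,
$$\|I-P_VI\|^2\le\mathbb E\|Q_Vy^\circ\|^2\le k\|I-P_VI\|^2 .\tag{6}$$
Taylor expansion gives $\nabla F(p\mathbf 1+tx)=\sum_jt^jy_{p,j}(x)$. Parseval's identity $\sum_Rs^{|R|}(\partial_RF(p\mathbf 1))^2=\mathbb E_{X\sim\mathrm{Ber}(p\mathbf 1)}\nu(X)^2\le1$ gives $\mathbb E\|y_{p,j}\|^2\le(j+1)s^{-j-1}$. Since $s\le1/4$,
$$(s/2)^j\,\|y_{p,j}\|_{L^2}\le2^{-j}s^{-1/2}.\tag{7}$$

*Isolating one order.* Let $D=k+\lceil\log_2B\rceil$, and let $t_0,\dots,t_D$ be the zeros of the Chebyshev polynomial $\mathsf T_{D+1}$. The Lagrange polynomial of the node $t_l$ is
$$\frac1{D+1}\Big(1+2\sum_{j=1}^D\mathsf T_j(t_l)\mathsf T_j(t)\Big).$$
Let $\alpha_l$ be its coefficient of $t^{k-1}$. For $j\le D$, the sum $\sum_l\alpha_lt_l^j$ equals $1$ if $j=k-1$ and $0$ otherwise. The coefficient of $t^{k-1}$ in $\mathsf T_j$ has absolute value at most $j^{k-1}$, so $\|\alpha\|_1\le4D^k$. Put
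$$z^{p,l}=p\mathbf 1+\tfrac s2t_lx,\qquad y=\int(2/s)^{k-1}\sum_l\alpha_l\nabla F(z^{p,l})\,d\mu(p),\qquad\Gamma=2^k\|\alpha\|_1\Gamma_0 .$$
Only Taylor terms with $j>D$ contribute to $y-y^\circ$. By (7), $\|y-y^\circ\|_{L^2}\le2^{-D}\Gamma\le\Gamma/B$.

*Measuring $y$.* Draw $p$ from $\Gamma_0^{-1}s^{1/2-k}d\mu$, draw $l$ with probability $|\alpha_l|/\|\alpha\|_1$, and draw $Y\sim\mathrm{Ber}(z)$ with $z=z^{p,l}$. Return the vector with entries
$$\frac\Gamma2\,\mathrm{sgn}(\alpha_l)\sqrt s\;\nu(Y)\,\frac{Y_i-z_i}{z_i(1-z_i)} .$$
Its mean is $y(x)$. As $z_i(1-z_i)\ge s/2$, its second moment is at most $n\Gamma^2$.

*Conclusion.* Combine Lemma A.5 with (6) and the bound on $y-y^\circ$. With probability at least $14/15$,
$$\|I-P_UI\|^2\le Ck\min_{\dim V\le r}\|I-P_VI\|^2+Crn\Gamma^2B^{-1}\log^2B .$$
Spend the remaining budget on Step 4 of Algorithm 1. We have $\Lambda\le\Gamma_0$. By Lemma A.4 and Markov's inequality, with probability at least $29/30$,
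$$\|\hat I-P_UI\|^2\le C_k\Gamma_0^2(r\log B)^k/B .$$
Adding the two orthogonal errors proves the bound. Each reading is projected in time $O(n\dim U)$, and the core update has the cost given in Section 3.3. This gives the stated time and memory. ∎

### A.4 Lower Bounds

Let $b=\lfloor n/(2k)\rfloor$ and $a=2b$, so that $a\ge\max\{4,n/(2k)\}$. Fix disjoint groups $A_1,\dots,A_k$, each consisting of $b$ pairs of players. A *signing* is a tuple $v=(v_1,\dots,v_k)$, where $v_j\in\{-1,1\}^{A_j}$ has opposite signs within each pair and is extended by zero outside $A_j$. Put $u_j=v_j/\sqrt a$ and
$$\nu_v(S)=\prod_{j=1}^k\mathrm{sgn}\langle v_j,S\rangle,\qquad T(v)=T(u_1,\dots,u_k),$$
with $\mathrm{sgn}\,0=0$. By (1), $|T(v)|\le\|T\|_{\rm sp}$. We again write $s=p(1-p)$.

**Lemma A.6.** There is $\kappa\ge(7k)^{-k}\Lambda$ with the following properties.

(i) The interaction tensor of $\nu_v$ satisfies $I(v')=\kappa\prod_j\langle u_j,u'_j\rangle$ for all signings $v,v'$.

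(ii) As a linear function of an arbitrary game, $I(v)=\sum_S\gamma_S\nu(S)$ with $\sum_S\gamma_S^2\le(6/a)^k\kappa^2$.

*Proof.* (i) The factor $\mathrm{sgn}\langle v_j,S\rangle$ is symmetric among players of equal sign. It changes sign when the members of all pairs are swapped. At $p\mathbf 1$, its multilinear extension therefore has value zero and gradient $\chi(p)v_j$, for a polynomial $\chi$. This proves the formula with $\kappa=\int(\sqrt a\,\chi(p))^kd\mu(p)$.

For $0<p<1$, let $X\sim\mathrm{Ber}(p\mathbf 1)$ and $W=\langle v_j,X\rangle$. Contracting the gradient with $v_j$ gives $a\chi(p)=\mathbb E|W|/s$. We have $\mathbb EW^2=as$ and $\mathbb EW^4\le as+3(as)^2$. Hölder's inequality $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}$ then yields
$$\chi(p)\ge(1+3as)^{-1/2}.$$
By continuity this also holds for $p\in\{0,1\}$. Since $s\le\sigma_p^2$ and $1/a\le40k^2\sigma_p^2$, we get $\sqrt a\,\chi(p)\ge1/(7k\sigma_p)$. The bound on $\kappa$ follows.

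(ii) Let $\mathbb P_p$ denote the law $\mathrm{Ber}(p\mathbf 1)$. For fixed $0<p<1$, the coefficient of $\nu(S)$ in $\nabla^kF(p\mathbf 1)(v)$ is
$$\gamma_S(p)=\mathbb P_p(S)\prod_j\frac{\langle v_j,S\rangle}{s\sqrt a}.$$
If $\langle v_j,S\rangle\ne0$, then $S\cap A_j$ is neither empty nor all of $A_j$, so this intersection has probability at most $s(1-s)^{a-2}$. Factorizing over the groups and using $\mathbb EW^2=as$ gives
$$\sum_S\gamma_S(p)^2\le(1-s)^{(a-2)k}.$$
For $a\ge4$,
$$(1-s)^{a-2}\le\frac1{1+(a-2)s}\le\frac6{1+3as}\le6\chi(p)^2 .$$
The bound extends to $p\in\{0,1\}$ by continuity. Minkowski's inequality over $\mu$ completes the proof. ∎

**Proof of Theorem 4.4.** By the choice of $c_k$ and $C_k$, we may assume that $n$ is large in terms of $k$. Fix $v_2,\dots,v_k$. For two independent uniform choices of $v_1$, Hoeffding's inequality gives $\mathbb P(|\langle u_1,u_1'\rangle|>1/2)\le2e^{-b/8}$. Hence there is a set $\mathcal V$ of $\lceil e^{b/20}\rceil$ signings with $|\langle u_1,u'_1\rangle|\le1/2$ for all distinct members.

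Let $\theta=80(7k)^k\varepsilon$, which is at most one for small $c_k$. Draw $v$ uniformly from $\mathcal V$. Then draw the worths $\nu(S)\in\{-1,1\}$ independently, with means $\theta\nu_v(S)$. By Lemma A.6 and Hoeffding's inequality, for each $v'\in\mathcal V$,
$$\mathbb P\Big(\big|I(v')-\theta\kappa\langle u_1,u_1'\rangle\big|>\frac{\theta\kappa}8\Big)\le2\exp\Big(-\frac{\theta^2(a/6)^k}{128}\Big).$$
Since $\varepsilon\ge C_kn^{-(k-1)/2}$, the union of these events has probability at most $0.1$. By Markov's inequality, $\|\hat I-I\|_{\rm sp}<\theta\kappa/8$ with probability at least $0.9$.

With probability at least $0.8$, we therefore have $\hat I(v)>\frac34\theta\kappa>\hat I(v')$ for all $v'\ne v$. In that case the output identifies $v$.

We may assume that the algorithm never repeats a coalition. Given $v$ and the past, each new worth has Kullback–Leibler divergence at most $\theta^2$ from a fair sign. By the chain rule, the mutual information between $v$ and the transcript is at most $B\theta^2$. Fano's inequality gives
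$$B\theta^2\ge0.8\ln|\mathcal V|-\ln2 ,$$
and hence $B\ge c_kn/\varepsilon^2$. ∎

**Proof of Theorem 4.5.** Write $\hat I=M_0+\sum_{l\le B}\nu(S_l)M_l$, merging terms so that the coalitions are distinct. Put $M_*=\max_{l\ge1}\|M_l\|_{\rm sp}$. Suppose that the expected spectral error is at most $\kappa/2$ on all games with $|\nu|\le1$.

First run the estimator on $\nu_v$ for a uniformly random signing $v$. By Lemma A.6(i), $\mathbb E\,\hat I(v)\ge\kappa/2$. The term $M_0(v)$ has mean zero. For a fixed coalition $S$ and a fixed tensor $M$, independence of $v_1,\dots,v_k$ gives
$$\mathbb E_v[\nu_v(S)M(v)]=a^{-k/2}M(y_1,\dots,y_k),\qquad y_j=\mathbb E\big[\mathrm{sgn}\langle v_j,S\rangle\,v_j\big].$$
The vectors $y_j$ have disjoint supports. Bessel's inequality for the $b$ independent signs of $v_j$ gives $\|y_j\|^2\le2$. By (1),
$$\kappa/2\le(2/a)^{k/2}\,B\;\mathbb EM_* .\tag{8}$$

Next run the estimator on a game whose worths are independent fair signs. Conditionally on the coalitions and tensors, $M_l=\mathbb E_\nu[\nu(S_l)\hat I]$, so $M_*\le\mathbb E_\nu\|\hat I\|_{\rm sp}$. Every such game has $\|I\|_{\rm sp}\le\sqrt e\,\Lambda$ by Lemma A.1. Therefore
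$$\mathbb EM_*\le\kappa/2+\sqrt e\,\Lambda\le C_k\kappa .$$
Together with (8), this gives $B\ge c_kn^{k/2}$. For any smaller budget, some game has expected error above $\kappa/2\ge\frac12(7k)^{-k}\Lambda$. ∎
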